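# An Impossibility Theorem for Efficient Meta-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Kalai showed that a clustering algorithm learned from labeled datasets can satisfy a meta-version of Kleinberg's axioms. We ask whether it can also agree with those datasets whenever the axioms allow it to. We show that it can, but not efficiently. Without any complexity assumption, no polynomial-time learner can both satisfy Consistency and achieve Rand loss at most $1/2-\gamma$ on each of its own training problems, even when a rich and consistent algorithm fits them perfectly. This holds for every $\gamma>0$, whereas loss $1/2+o(1)$ can be achieved without reading the labels. The reason is that a short list of labeled datasets can force every consistent algorithm that fits it to carry out an exponentially long computation. We also show that deciding whether the axioms allow a perfect fit is NEXP-complete, and that fitting algorithms can always be given small circuits if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

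## 1. Introduction

Kleinberg (2003) proved that no clustering algorithm satisfies Scale-Invariance, Richness and Consistency. Garg & Kalai (2017) removed the contradiction by learning the scale from a repository of problems with ground-truth clusterings. Their axioms do not require the learned algorithm to agree with that ground truth. Indeed, single linkage at the smallest training distance satisfies all three and ignores the labels.

A small example shows what is difficult about agreement. Take four points forming two pairs. Each pair is at a near, medium or far distance, and the other four distances are fixed. Consider this repository.

| First pair | Second pair | Pairs joined in the ground truth |
|---|---|---|
| far | medium | neither |
| medium | far | first only |
| near | medium | both |
| medium | near | second only |

What should a consistent algorithm do when both distances are medium? If it joins both pairs, then bringing the second pair nearer cannot change its answer, which contradicts the last row. Each other answer contradicts another row. Thus the obstacle lies at a dataset outside the repository. With many pairs there are exponentially many such datasets, and their answers constrain one another. We show that these constraints can express any nondeterministic exponential-time computation.

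Work on Kleinberg's theorem has mainly asked which variants of the axioms are satisfiable (Ackerman & Ben-David, 2008; Zadeh & Ben-David, 2009; Kuroda *et al.*, 2026). Jiang & Verma (2019) give a second possibility theorem for meta-clustering. Kłopotek & Kłopotek (2022) argue, through particular examples, that Richness is an obstacle to learning. The closest hardness result we know is due to Sharma (2026), who shows that tuning power-mean linkage to produce a given root split is NP-hard. That result concerns one family of algorithms. Ours applies to every consistent algorithm, however it is represented, and needs no unproved hypothesis.

Our question belongs to the tradition of proper learning (Pitt & Valiant, 1988) and partial function extension (Boros *et al.*, 1998; Bhaskar & Kumar, 2018). Lemma 1 below is an analogue of the condition of Szabó & Welzl (2001) for unique sink orientations. Partial assignments without a completion are also studied in that setting (Marques, 2024).

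We make three contributions. First, we compile any succinctly described formula into a repository of Euclidean problems, so that every consistent algorithm that roughly fits the repository reveals a satisfying assignment (Theorem 1).

Next, we derive the impossibility theorem and determine the complexity of fitting a repository (Theorems 2–4).

Finally, we show that the impossibility is sharp. It disappears if we give up efficiency, give up Consistency, or allow loss $1/2+o(1)$ (Theorem 5).

## 2. Clustering Preliminaries

For a finite set $X$ with at least two points, let $D(X)$ be the set of symmetric functions on $X\times X$ that vanish on the diagonal and are positive elsewhere. Let $\Pi(X)$ be the set of partitions of $X$. Following Kleinberg, we include the partition with one cluster. A *clustering algorithm* $A$ maps each $d\in D(X)$, for each $X$, to $A(d)\in\Pi(X)$. The *Rand loss* $\ell(C,C')$ is the fraction of pairs that are together in exactly one of $C,C'$.

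Call $d'$ a *$C$-transformation* of $d$ if $d'\le d$ within clusters of $C$ and $d'\ge d$ between clusters.

**Richness.** For every $X$, each partition of $X$ equals $A(d)$ for some $d$.

**Consistency.** If $d'$ is an $A(d)$-transformation of $d$, then $A(d')=A(d)$.

*Single linkage at $\rho$* returns the components of the graph of pairs with $d\le\rho$. It is rich. It is also consistent, because a transformation preserves all edges and creates none between components. Both facts remain true if the threshold depends on the pair.

A *repository* is a list $R=(d_1,C_1,\dots,d_t,C_t)$ with $t\geq1$, $d_i\in D(X_i)$ and $C_i\in\Pi(X_i)$. A *meta-clustering algorithm* $M$ maps repositories to clustering algorithms. We call $M$ rich or consistent if all its outputs are. Write $\lambda R$ for $R$ with every distance multiplied by $\lambda$. The third axiom of Garg and Kalai is the following.

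**Meta-Scale-Invariance.** $M(\lambda R)(\lambda d)=M(R)(d)$ for all $R$, $d$ and $\lambda>0$.

**Definition 1.** *An algorithm $A$ $\epsilon$-fits $R$ if $\ell(C_i,A(d_i))\le\epsilon$ for every $i$. A repository is realizable if some rich and consistent algorithm $0$-fits it.*

We add one requirement, which applies only when the labels are compatible with the axioms.

**$\epsilon$-Fidelity.** If $R$ is realizable, then $M(R)$ $\epsilon$-fits $R$.

In computational statements, distances are rational and all distance matrices and partitions are written out in full. The *running time* of $M$ is the deterministic time needed to compute $M(R)(d)$ from $(R,d)$.

**Succinct formulas.** A *succinct formula* $\Phi$ is a circuit $\Gamma(u,v)$, where $u,v\in\{0,1\}^r$ and $r\ge2$. Here $u$ names a clause and $v$ a variable. An assignment $\xi:\{0,1\}^r\to\{0,1\}$ *satisfies* $\Phi$ if for every $u$ there is a $v$ with $\Gamma(u,v)=1$ and $\xi(v)=u_1$. So each clause is entirely positive or entirely negative, according to the first bit of its name.

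A succinct 3CNF is put in this form by the usual dual-rail encoding. Introduce a variable for each literal, so that the original clauses become positive. For each complementary pair, add one positive and one negative clause saying that exactly one member is true. Unused clause names repeat a clause of the same sign.

We use two standard consequences of the Cook–Levin tableau (Papadimitriou & Yannakakis, 1986).

* **(F1)** Satisfiability of succinct formulas is NEXP-complete.
* **(F2)** Fix a deterministic exponential-time machine. From an input one can compute, in polynomial time, a satisfiable succinct formula and a variable that equals the machine's verdict in every satisfying assignment.

The formula in (F2) is the tableau without its acceptance clause.

## 3. Repositories that compute

We first work with a grid whose coordinates stand for the closeness of disjoint pairs. Section 3.5 turns the grid into clustering problems.

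### 3.1. Grid rules

Let $I$ be an interval of integers. A *grid rule* is a map $F=(y,\chi):I^m\to\{\pm1\}^m\times\{0,1\}$ such that

$$y_i(p)(q_i-p_i)\ge0\ \text{ for all } i\quad\Longrightarrow\quad F(q)=F(p).\tag{1}$$

We call $y(p)$ the *signs* and $\chi(p)$ the *flag*. The sign $y_i=+1$ will mean that pair $i$ is joined.

A *step* from $p$ adds $y_i(p)$ to one coordinate $p_i$ and stays in the grid. By induction, (1) holds if every step preserves $F$.

**Lemma 1.** *If $F$ is a grid rule and $F(p)\ne F(q)$, then some coordinate $i$ with $p_i\neq q_i$ satisfies*
$$y_i(q)=\operatorname{sgn}(q_i-p_i)=-y_i(p).$$

We say that such a coordinate *separates* $p$ and $q$.

*Proof.* Suppose no coordinate does. Then for each $i$, one of the choices $o_i\in\{p_i,q_i\}$ satisfies both $y_i(p)(o_i-p_i)\ge0$ and $y_i(q)(o_i-q_i)\ge0$. By (1), $F(p)=F(o)=F(q)$. □

### 3.2. From formulas to tilings

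Fix $\Phi$ and let $n=4r$. Write $[n]=V\sqcup J$, where $V$ and $J$ are copies of $[r]\times\{0,1\}$. For a variable $v$ and a clause $u$, set
$$V_v=\{(i,v_i):i\in[r]\}\subset V,\qquad J_u=\{(i,u_i):i\in[r]\}\subset J.$$
We identify subsets of $[n]$ with vectors in $\{0,1\}^n$. The interval $[\alpha,\beta]=\{x:\alpha\subseteq x\subseteq\beta\}$ has *bottom* $\alpha$. The *tiles* are the following intervals:

* variable tiles $T_{v,\nu}=[V_v,\ V_v\cup(J\setminus\{(1,\nu)\})]$, for $\nu\in\{0,1\}$;
* clause tiles $T'_{u,v}=[J_u,\ J_u\cup V_v]$, for $\Gamma(u,v)=1$;
* singletons $[x,x]$, for all $x$ other than the sets $V_v$ and $J_u$.

Members of variable and clause tiles have size between $r$ and $3r-1$. Hence

$$\text{if } |x|\le1 \text{ or } |x|\ge n-1,\text{ then } [x,x] \text{ is the unique tile containing } x.\tag{2}$$

**Lemma 2.** *(a) If $\Phi$ is satisfiable, then $\{0,1\}^n$ can be partitioned into tiles.*

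*(b) Suppose each $x$ is assigned a tile $\tau_x\ni x$. Suppose also that whenever $x$ is the bottom of $\tau_x$, every member of $\tau_x$ is assigned $\tau_x$. Then $\tau_{V_v}=T_{v,\xi(v)}$ for all $v$, where $\xi$ is a satisfying assignment.*

*Proof.* Tiles of different variables are disjoint, as are tiles of different clauses. Moreover, $T_{v,\nu}$ meets $T'_{u,v'}$ exactly when $v=v'$ and $\nu\ne u_1$.

For (a), let $\xi$ satisfy $\Phi$. Take every $T_{v,\xi(v)}$, and for each $u$ take one $T'_{u,v}$ with $\xi(v)=u_1$. These tiles are disjoint and cover all the sets $V_v$ and $J_u$. Singletons cover the rest.

For (b), the only tiles containing $V_v$ are $T_{v,0}$ and $T_{v,1}$, which defines $\xi$. Likewise, $\tau_{J_u}=T'_{u,v}$ for some $v$ with $\Gamma(u,v)=1$. The distinct tiles $T'_{u,v}$ and $T_{v,\xi(v)}$ are each assigned to all their members. They are therefore disjoint, so $\xi(v)=u_1$. □

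Take a polynomial-size circuit that reads $(\alpha,\beta)$ and accepts exactly when $[\alpha,\beta]$ is a tile. Apply the dual-rail encoding to its gate and acceptance constraints. This gives an explicit formula $\Psi$ on $k$ variables, in which every clause is positive or negative. Its solutions correspond bijectively to tiles. We write true as $+1$ and false as $-1$.

By adding gates, we may assume that for each $e\in[n]$ there are variables $a_e,b_e,f_e\in[k]$ with the meanings
$$a_e:\ e\notin\alpha,\qquad b_e:\ e\notin\beta,\qquad f_e:\ e\notin\beta\setminus\alpha.$$
The *code* of a tile $[\alpha,\beta]$ is a vector in $\{\pm1\}^{n+k}$. Among its first $n$ entries, entry $e$ is $+1$ exactly when $e\in\beta$. Its last $k$ entries are the corresponding solution of $\Psi$.

### 3.3. The test points

Let $m=n+k+2$. We write points of $\{-2,\dots,2\}^m$ as $(w,s)$ with $w=(x,z)$. There are $n$ *main* coordinates $x$, then $k$ *auxiliary* coordinates $z$, and two *switch* coordinates $s$.

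The switch coordinates follow the example of Section 1. The index $j$ below is taken modulo 4.

| $j$ | $s^j$ | $\sigma^j$ | $\varepsilon_j$ |
|---|---|---|---|
| 1 | $(-1,0)$ | $(-1,-1)$ | $-1$ |
| 2 | $(0,-1)$ | $(1,-1)$ | $+1$ |
| 3 | $(1,0)$ | $(1,1)$ | $+1$ |
| 4 | $(0,1)$ | $(-1,1)$ | $-1$ |

Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for an indicator vector. We define four sets of vectors $w=(x,z)$.

* $W_1$ contains $(\mathbf 1,-\mathbf 1_P)$ for each positive clause $P$ of $\Psi$. For each $e\in[n]$, it also contains $(\mathbf 1-\mathbf 1_e,-\mathbf 1_{a_e})$ and $(\mathbf 1-2\cdot\mathbf 1_e,-\mathbf 1_{f_e})$.
* $W_2$ contains $(0,\mathbf 1_Q)$ for each negative clause $Q$ of $\Psi$. For each $e\in[n]$, it also contains $(\mathbf 1_e,\mathbf 1_{b_e})$.
* $W_3=\{(0,0)\}$ and $W_4=\{(\mathbf 1,0)\}$.

For $x\in\{0,1\}^n$, let $q_x=(x,0,0)$. There are three kinds of *test points*, each with a prescribed flag.

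* **Anchors** are the points $(w,s^j)$ with $w\in W_j$. Their flag is 1.
* **Probes** are obtained from an anchor $(w,s^j)$ by resetting one main coordinate to $-2\varepsilon_j$. Their flag is 0.
* **Corners** are $q_0$ and $q_{\mathbf 1}$. Their flag is 0.

The number of test points is polynomial in the size of $\Phi$.

**Lemma 3.** *Let $F$ be a grid rule on $\{-2,\dots,2\}^m$ with the prescribed flags. Then the auxiliary signs of each $F(q_x)$ encode a tile $\tau_x$, and these tiles satisfy the hypotheses of Lemma 2(b).*

*Proof.* Let $p=(w,s^j)$ be an anchor. Each of its probes has a different flag and differs from $p$ in only one coordinate. By Lemma 1, all main signs of $F(p)$ equal $\varepsilon_j$.

Fix $x$. If $F(q_x)=F(p)$, then (1) gives one of the two corners the value $F(p)$, contradicting its flag. So some coordinate separates $q_x$ from $p$. If this is a main coordinate $e$, then

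$$y_e(q_x)=\operatorname{sgn}(x_e-p_e)=-\varepsilon_j.\tag{3}$$

For $j=3$ and $j=4$, equation (3) is impossible and the auxiliary coordinates of $p$ and $q_x$ agree. These two anchors therefore force both switch signs of $F(q_x)$ to be $-1$. It follows that no switch coordinate separates $q_x$ from an anchor with $j=1$ or $j=2$.

For the anchor of a clause of $\Psi$, equation (3) is again impossible. An auxiliary coordinate must separate, which says that the auxiliary signs of $F(q_x)$ satisfy the clause. Hence these signs encode a tile $\tau_x=[\alpha,\beta]$.

For each $e$, the three remaining anchors give three conditions:

* $x_e=1$ or $a_e$ is true;
* $x_e=0$ or $b_e$ is false;
* $y_e(q_x)=+1$ or $f_e$ is true.

The first two say that $\alpha\subseteq x\subseteq\beta$. The third says that $y_e(q_x)=+1$ for all $e\in\beta\setminus\alpha$. So if $x=\alpha$, then (1) gives $F(q_{x'})=F(q_x)$ for every $x'\in\tau_x$. □

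### 3.4. Extending a tiling to the whole grid

We must now show that the test points create no further obstacle anywhere in the grid.

**Lemma 4.** *If $\Phi$ is satisfiable, there is a grid rule $F$ on $\{-2,\dots,2\}^m$ that has the prescribed flags and satisfies*
$$y_i(p)=p_i/2\quad\text{whenever } |p_i|=2.\tag{4}$$
*Its signs at the test points are produced by a polynomial-time procedure that needs only $\Phi$ and is defined for every $\Phi$.*

*Proof.* Fix a partition from Lemma 2(a). We first build a rule $G$ on $\{-1,0,1\}^m$.

For $w=(x,z)\in\{-1,0,1\}^{n+k}$, let $\tau(w)$ be the tile of the partition containing $\{e:x_e=1\}$, and let $c(w)$ be its code. Coordinate $i$ is a *low defect* if $w_i=-1$ and $c_i(w)=+1$. It is a *high defect* if $w_i=+1$ and $c_i(w)=-1$. A main coordinate is never a high defect, since $x_e=1$ implies $e\in\beta$. Define

$$\theta(w)=\begin{cases}1&\text{if there are no defects,}\\2&\text{if there are low defects only,}\\3&\text{if there are defects of both kinds,}\\4&\text{if there are high defects only.}\end{cases}$$

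Let $\Omega_j=\{w:\theta(w)\in\{j+1,j+2\}\}$. Thus $\Omega_1$ is the set of points with a low defect, $\Omega_2$ is the set with a high defect, and $\Omega_3,\Omega_4$ are their respective complements. Also let

$$K_j=\{w:\ \varepsilon_j(w-\omega)\ge0\text{ coordinatewise, for some }\omega\in W_j\}.$$

**Claim A.** $K_j\subseteq\Omega_j$ for every $j$.

Write $\tau(w)=[\alpha,\beta]$. For $w\in K_1$ there are three cases.

* If $z=-1$ on a positive clause, a variable of that clause that is true in the code is a low defect.
* If $x_e\le0$ and $z_{a_e}=-1$, then $e\notin\alpha$, so $a_e$ is a low defect.
* If $x_e=z_{f_e}=-1$, then $e$ is a low defect when $e\in\beta$, and $f_e$ is one otherwise.

For $w\in K_2$ there are two cases.

* If $z=1$ on a negative clause, a variable of that clause that is false in the code is a high defect.
* If $x_e=z_{b_e}=1$, then $e\in\beta$, so $b_e$ is a high defect.

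Finally, points of $K_3=\{w\ge0\}$ have no low defect, and points of $K_4=\{z\le0\}$ have no high defect. This proves Claim A.

Next we define sign vectors $g(w),g_1(w),\dots,g_4(w)$. Each agrees with $w$ on its nonzero coordinates. They fill the zero coordinates as follows.

* $g$ uses the code $c(w)$, and $g_3=g_4=g$.
* $g_2$ uses $-1$.
* $g_1$ uses $+1$ on auxiliary coordinates. On a main coordinate $e$, it uses $+1$ if $z_{f_e}=-1$, and $-1$ otherwise.

A step along any of these sign vectors replaces one zero by its assigned sign.

**Claim B.** A step along $g$ preserves $g$ and $\theta$. A step along $g_j$ from $\Omega_j\setminus K_j$ preserves $g_j$ and stays in $\Omega_j\setminus K_j$.

A step along $g$ raises $x_e$ only when $e\in\beta$. It therefore preserves the tile and the defects, and hence also $g$ and $\theta$. A point outside $K_3$ has a coordinate equal to $-1$, and a point outside $K_4$ has an auxiliary coordinate equal to $1$. Steps do not move these coordinates. This settles $g$, $g_3$ and $g_4$.

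A step along $g_2$ changes a $0$ to $-1$. It preserves $g_2$, the tile and all high defects. It cannot enter $K_2$, which is closed upward.

A step along $g_1$ does not change which auxiliary coordinates equal $-1$, so it preserves $g_1$. Since $K_1$ is closed downward, the step could enter $K_1$ only by lowering some $x_e$ from $0$ to $-1$. The new point would then lie below an $\omega\in W_1$ with $\omega_e=-1$. This forces $z_{f_e}=-1$, in which case $g_1$ raises $x_e$ instead. So the step stays outside $K_1$.

If this step preserves the tile, it preserves the existing low defects. Otherwise it raises some $x_e$ from $0$ to $1$, and so $z_{f_e}=-1$. The new tile contains the new set but not the old one, so its bottom contains $e$. Then $f_e$ is true in the new code and is a low defect. In both cases the step stays in $\Omega_1$. This proves Claim B.

**The rule $G$.** The four sets $B_j=\{s^j,\sigma^j\}$ partition $\{-1,0,1\}^2\setminus\{0\}$. Put

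$$G(w,s)=\begin{cases}
\big((\varepsilon_j\mathbf 1,\ \sigma^j),\ 1\big)& s\in B_j,\ w\in K_j,\\
\big((g_j(w),\ \sigma^j),\ 0\big)& s\in B_j,\ w\in\Omega_j\setminus K_j,\\
\big((g(w),\ h_{\theta(w)}(s)),\ 0\big)&\text{otherwise.}
\end{cases}$$

To define $h$, write $\theta=\theta(w)$. By Claim A, the last case occurs exactly when $s\in\{0\}\cup B_\theta\cup B_{\theta+1}$. This set consists of the square $\{0,s^\theta,s^{\theta+1},\sigma^\theta\}$ and the point $\sigma^{\theta+1}$. We let $h_\theta$ equal $\sigma^\theta$ on the square and $\sigma^{\theta+1}$ at that point.

We check that every step preserves $G$. In the first two cases, a switch step stays in $B_j$. A step in $w$ stays in $K_j$ in the first case, by definition, and is covered by Claim B in the second. In the last case, a switch step stays in the square, and none is possible from $\sigma^{\theta+1}$. A step in $w$ preserves $g$ and $\theta$ by Claim B. Hence $G$ is a grid rule.

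**The rule $F$.** For $p\in\{-2,\dots,2\}^m$, let $\bar p$ be $p$ with each coordinate clipped to $[-1,1]$. Start from $G(\bar p)$ and overwrite the signs required by (4). If this changes any sign, set the flag to 0. Call the result $F(p)$.

A step of $F$ moves a coordinate with $|p_i|\le1$ in the direction given by $G(\bar p)$. So $\bar p$ either stays fixed or makes a step of $G$. If the coordinate reaches $\pm2$, its sign already agrees with (4). Thus $F$ is a grid rule.

Anchors have flag 1. Corners have flag 0, because $s=0$. At a probe, either $G(\bar p)$ has flag 0, or all its main signs are $\varepsilon_j$ and one of them is changed. So probes have flag 0.

Finally, computing $F(p)$ uses the partition only to find the tile containing $\{e:x_e\ge1\}$. At a test point this set has size at most $1$ or at least $n-1$. By (2), its tile is a known singleton. □

### 3.5. From the grid to clusterings

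From now on, fix a rational $\gamma\in(0,1/2]$.

**Theorem 1.** *From a succinct formula $\Phi$ one can compute, in polynomial time, a repository $R_\Phi$ with the following properties. Its problems are Euclidean, share one point set, and use at most five nonzero distances.*

*(a) If $\Phi$ is satisfiable, then $R_\Phi$ is realizable, by an algorithm that is also invariant under renaming the points.*

*(b) Every consistent algorithm $A$ that $(1/2-\gamma)$-fits $R_\Phi$ determines a satisfying assignment $\xi$. Each value $\xi(v)$ can be computed from $\Phi$ and $v$ in polynomial time, with one call to $A$.*

*Proof.* For each $i\in[m]$, take a pair of *small blocks*, of sizes $2m+i$ and $3m+i$. Mark one point in each, and call these points $o_i,o_i'$. The $3m$ numbers $2m+i$, $3m+i$ and $5m+2i$ are distinct and less than $8m$. Add $\lceil 2m/\gamma\rceil$ *large blocks* of size $8m$. The total number of points is $N\ge16m^2/\gamma$, and at most $7m^2$ of them lie in small blocks.

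Let $\Lambda=10N$. For $p\in\{-2,\dots,2\}^m$, define $d_p$ on distinct points by

$$d_p=\begin{cases}\Lambda&\text{within a block,}\\ \Lambda+1&\text{between two large blocks,}\\ \Lambda+2-p_i&\text{between } o_i \text{ and } o_i',\\ \Lambda+4&\text{otherwise.}\end{cases}$$

Off the diagonal, $d_p^2/\Lambda^2$ lies in $[1,1+1/N]$. So every real vector $\zeta$ with sum zero satisfies
$$\sum_{u,v}\zeta_u\zeta_v\,d_p(u,v)^2/\Lambda^2\le-\|\zeta\|_2^2+\|\zeta\|_1^2/N\le0.$$
This inequality is Schoenberg's (1935) criterion for $d_p$ to be Euclidean.

Define the partition $C(y,\chi)$ by starting from the blocks, merging the $i$th pair if $y_i=+1$, and merging all large blocks if $\chi=1$. The repository $R_\Phi$ contains $(d_p,C(y,\chi))$ for each test point $p$. Here $\chi$ is the prescribed flag and $y$ is given by the procedure of Lemma 4.

**Part (b).** For each grid point $p$, let $y_i(p)=+1$ if $A(d_p)$ puts $o_i$ and $o_i'$ together, and $-1$ otherwise. Let $\chi(p)=1$ exactly when $A(d_p)$ puts at least half of all pairs together. Under the hypothesis of (1), $d_q$ is an $A(d_p)$-transformation of $d_p$. So $(y,\chi)$ is a grid rule.

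A ground truth with flag 1 separates at most a fraction $14m^2/N<\gamma$ of the pairs. A ground truth with flag 0 puts together at most a fraction $8m/N<\gamma$. Since $A$ has loss at most $1/2-\gamma$ on each training problem, $\chi$ takes the prescribed values.

Lemmas 3 and 2(b) now give a satisfying assignment. Its value at $v$ is encoded by the auxiliary signs at $q_{V_v}$, which one call to $A$ reveals.

**Part (a).** Take $F$ from Lemma 4. We define $A(d)$ for an arbitrary $d$ on an arbitrary point set.

Let $P$ be the result of single linkage at $\Lambda$. Call $P$ *well formed* if its clusters of size below $8m$ consist exactly of the following: for each $i\in[m]$, either one cluster of size $5m+2i$, or two clusters of sizes $2m+i$ and $3m+i$. If $P$ is not well formed, return $P$.

Otherwise, define a grid point $p(d)$. Put $p_i=2$ if index $i$ has one cluster. If it has two, let $\Delta_i>\Lambda$ be the least distance between them, and put
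$$p_i=\max\{-2,\ 2-\lceil\Delta_i-\Lambda\rceil\}.$$
Let $(y,\chi)=F(p(d))$. Merge the clusters of index $i$ if $y_i=+1$. On the union $Z$ of the clusters of size at least $8m$, return single linkage at $\Lambda+\chi$, computed within $Z$.

This algorithm does not use the names of the points. We have $p(d_p)=p$, and therefore $A(d_p)=C(F(p))$, using (4) when $p_i=2$. So $A$ fits $R_\Phi$ exactly.

For Richness, given a partition $C$, use distance $\Lambda$ within its clusters and $\Lambda+4$ between them. Then $P=C$. If $P$ is well formed, every index with two clusters has $p_i=-2$, so (4) prevents a merge. No clusters merge within $Z$ either. Hence the output is $C$.

For Consistency, let $C=A(d)$, let $d'$ be a $C$-transformation of $d$, and let $P'$ be single linkage of $d'$ at $\Lambda$. Since $P$ refines $C$, every pair with $d\le\Lambda$ has $d'\le\Lambda$, and every pair separated by $C$ has $d'>\Lambda$. Thus $P$ refines $P'$, which refines $C$.

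If $P$ is not well formed, then $P=P'=C$, and so $A(d')=C$.

Otherwise, $P'$ arises from $P$ by merging some pairs with $y_i=+1$ and some clusters inside $Z$. It is therefore well formed, with the same set $Z$. If $y_i=+1$, then $p_i(d')\ge p_i(d)$. If $y_i=-1$, then (4) shows that index $i$ has two clusters, and $p_i(d')\le p_i(d)$. By (1), $F(p(d'))=F(p(d))$. So the same pairs are merged and the same threshold is used on $Z$. Single linkage on $Z$ is consistent, and hence $A(d')=C$. □

Part (b) uses Consistency only between the Euclidean problems $d_p$. It uses neither Richness nor any form of scale invariance.

## 4. The impossibility of efficient meta-clustering

**Theorem 2.** *There is a $c>0$ such that no meta-clustering algorithm running in time $2^{O(L^c)}$ on inputs of length $L$ satisfies both Consistency and $(1/2-\gamma)$-Fidelity.*

*Proof.* By the time hierarchy theorem, some language is decidable in time $2^{O(l^2)}$ but not in time $2^{O(l)}$ on inputs of length $l$. Given an input, compute the formula $\Phi$ and the verdict variable from (F2).

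By Theorem 1(a), $R_\Phi$ is realizable. If $M$ satisfies both properties, then by Theorem 1(b) a single evaluation $M(R_\Phi)(d)$ reveals the verdict. The pair $(R_\Phi,d)$ is computed in time $O(l^a)$ for a constant $a$. Taking $c=1/a$ gives a contradiction. □

Mean loss at most $1/(3t)$ on $t$ problems implies loss at most $1/3$ on each. So Theorem 2 also rules out efficient empirical risk minimization over rich and consistent algorithms, even with additive error $1/(3t)$ and on realizable repositories.

It is also intractable to tell whether a repository is compatible with the axioms.

**Theorem 3.** *Deciding whether a repository is realizable is NEXP-complete. It is NEXP-hard even to distinguish realizable repositories from those that no consistent algorithm $(1/2-\gamma)$-fits.*

*Proof.* Hardness follows from (F1) and Theorem 1.

For membership, let $S$ consist of the nonzero distances in $R$, one smaller positive number $\delta_-$, and one larger number $\delta_+$. For each point set $X$ of $R$, a *table* assigns a partition to every $S$-valued distance function on $X$. Call a table *good* if it agrees with $R$, is onto $\Pi(X)$, and satisfies Consistency on its domain. Tables can be guessed and checked in exponential time. The existence of good tables depends only on the order of $S$, and not on the particular values $\delta_\pm$.

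Suppose $A$ realizes $R$. For each partition $C$ of each such $X$, pick a distance function that $A$ maps to $C$. Choose $\delta_\pm$ beyond all the distances in these finitely many functions as well. By Consistency, $A$ returns $C$ when distances are $\delta_-$ within its clusters and $\delta_+$ between them. So the restrictions of $A$ are good tables.

Conversely, compose good tables with a nondecreasing rounding map $(0,\infty)\to S$ that fixes $S$. Rounding preserves $C$-transformations, so the result is rich and consistent on the point sets of $R$. Use single linkage on all other point sets. □

One might accept slow or randomized training if the learned algorithm were cheap to store and run. Say that a *small fit always exists* if there is a polynomial $\pi$ with the following property. Every realizable $R$ is $(1/2-\gamma)$-fit by a consistent algorithm that is computed, on each point set of $R$ and for $B$-bit distances, by a circuit of size $\pi(|R|+B)$.

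**Theorem 4.** *A small fit always exists if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.*

*Proof.* Suppose a small fit always exists. By Theorem 1, every satisfiable succinct formula has a satisfying assignment computed by a polynomial-size circuit. All such circuits can be tried in exponential time, so $\mathrm{NEXP}=\mathrm{EXP}$ by (F1).

Now fix a language in EXP. The disjoint union of the formulas in (F2), over all inputs of length $l$, is a satisfiable succinct formula of size polynomial in $l$. A small circuit for a satisfying assignment gives the verdict on every such input. Hence $\mathrm{NEXP}=\mathrm{EXP}\subseteq\mathrm{P/poly}$.

For the converse we use the easy witness theorem (Impagliazzo *et al.*, 2002; Williams, 2013). It states that if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, then for every exponential-time verifier, each accepted input has a witness whose bits are computed from their addresses by a polynomial-size circuit. Apply it to the verifier of Theorem 3. Address each table bit by a point set, an $S$-valued distance function and a pair of points. The resulting circuit, composed with rounding, is a small and exact fit. □

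It also does not help to promise that an efficient fitting algorithm exists, unless $\mathrm{P}=\mathrm{NP}$. For an explicitly written 3CNF, $r$ is logarithmic in its size, so the partition of Lemma 2(a) has polynomial size. The algorithm of Theorem 1(a) then has a polynomial-size description and runs in polynomial time. An efficient consistent learner with $(1/2-\gamma)$-Fidelity on just these repositories would find satisfying assignments.

We end by showing that each hypothesis of Theorem 2 is needed.

**Theorem 5.** *For each of the following requirements, some rich and meta-scale-invariant algorithm $M$ meets it.*

*(a) $M$ is computable and consistent, and satisfies $0$-Fidelity.*

*(b) $M$ runs in polynomial time and satisfies $0$-Fidelity.*

*(c) $M$ runs in polynomial time and is consistent. On every repository, its loss on each training problem with $N$ points is at most $\frac12+\frac1{2(N-1)}$.*

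*Proof.* Let $\rho_-$ and $\rho_+$ be the smallest and largest nonzero training distances.

For (a), divide all distances, including those of the query, by $\rho_-$. Search for good tables as in Theorem 3, with $\delta_-=1/2$ and $\delta_+=2\rho_+/\rho_-$. Use the lexicographically first good tables if they exist, and single linkage at 1 otherwise. The normalization gives Meta-Scale-Invariance.

For (b), if the query occurs in $R$, return its first listed ground truth. Otherwise use single linkage at $\rho_-$. This rule is meta-scale-invariant. It is rich because single linkage produces each partition on infinitely many inputs.

For (c), fix for each point set a coloring $\zeta\in\{\pm1\}^X$ with $|\sum_u\zeta_u|\le1$. Use single linkage with threshold $\rho_+$ for pairs of the same color and $\rho_-/2$ for all other pairs. This rule satisfies the three axioms, and it returns the two color classes on every training problem.

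Let $C$ be any ground truth, and write $\zeta(U)=\sum_{u\in U}\zeta_u$. Put $\kappa_{uv}=1$ if $u,v$ are together in $C$, and $-1$ otherwise. The loss equals
$$\frac12-\frac{\sum_{u\ne v}\kappa_{uv}\zeta_u\zeta_v}{2N(N-1)}
=\frac12-\frac{2\sum_{U\in C}\zeta(U)^2-\zeta(X)^2-N}{2N(N-1)}.$$
We have $\zeta(X)^2\le1$, and if $\zeta(X)\neq0$ then some $\zeta(U)$ is a nonzero integer. So the last numerator is at least $-N$, which gives the bound. □

## 5. Conclusion

Labeled datasets resolve the logical conflict among Kleinberg's axioms, and they still do so if the learner must reproduce every realizable repository. That requirement, however, creates a computational conflict. An efficient consistent learner cannot guarantee to beat a fixed bisection by any constant margin on all of its own training problems.

Our bounds are worst-case bounds, and the hard problems are high-dimensional. We do not know whether they persist in a fixed dimension, or when Fidelity asks only for a small constant loss on average over the repository.
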